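# Cyclic reduction is worst-case optimal among block elimination methods for the matrix equations $X\pm A^*X^{-1}A=I$

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximal positive definite solutions of $X\pm A^*X^{-1}A=I$ can be computed by the fixed-point iteration or by Meini's cyclic reduction algorithm. Fital and Guo showed that a scalar initial matrix speeds up the former when $A$ is normal, and recommended the latter for difficult non-normal problems. We determine how much room is left for improvement. We admit every method that starts from $I,A,A^*$, forms linear combinations with coefficients that may depend on $A$, and in each step inverts one matrix $P$ and forms any number of products $YP^{-1}Z$. Over the matrices of all orders with $\|A\|\le a$, Meini's algorithm with a final scalar correction has exactly the least worst-case error, for every number of steps. For the plus equation the error is absolute and $a\le\frac12$; for the minus equation it is relative. For the plus equation with $a=\frac12$, the least error after $m$ steps is $2^{-m-2}$. In this case, knowing that $A$ is within $\delta\le\frac14$ of a normal matrix of norm at most $\frac12$ saves at most one step for tolerances below $\sqrt\delta/4$, whereas doubly logarithmically many steps suffice for tolerances above $4\sqrt\delta$.

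## 1 Introduction

This note concerns the cost of solving the plus equation
$$X+A^*X^{-1}A=I \tag{1}$$
and the minus equation
$$X-A^*X^{-1}A=I, \tag{2}$$
where $A\in\mathbb C^{n\times n}$. In a double sign the upper sign refers to (1), so both equations read $X=f(X)$ with $f(X)=I\mp A^*X^{-1}A$. Hermitian matrices are compared in the positive semidefinite order, and $\|\cdot\|$ is the spectral norm.

If (1) has a positive definite solution, as it does when $\|A\|\le\frac12$, then it has a maximal one $X_L$ [5]. Equation (2) has exactly one positive definite solution [6], also denoted by $X_L$. The same papers show that $X_L$ is the limit of the following iteration when $X_0=I$.

**Algorithm 1**
$$X_{k+1}=f(X_k),\qquad k=0,1,\dots.$$

The convergence factor is at most the squared spectral radius of $X_L^{-1}A$ [8]. Ivanov, Hasanov and Uhlig [11] proposed scalar initial matrices obtained from the extreme singular values of $A$. One of them is $\beta I$, where $\beta$ is the largest root of $\beta=1\mp\|A\|^2/\beta$. Fital and Guo [7] proved that, for normal $A$, this choice removes the eigenvalues of largest modulus from the convergence factor. They observed a similar gain for small nearly normal matrices. For difficult non-normal problems they recommended the cyclic reduction algorithm of Meini [14], which can be written as follows.

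**Algorithm 2**
$$
\begin{aligned}
&H_0=G_0=I,\qquad B_0=A,\qquad C_0=\pm A^*,\\
&P_i=H_i+G_i-I,\\
&H_{i+1}=H_i-C_iP_i^{-1}B_i,\qquad G_{i+1}=G_i-B_iP_i^{-1}C_i,\\
&B_{i+1}=-B_iP_i^{-1}B_i,\qquad C_{i+1}=-C_iP_i^{-1}C_i,\qquad i=0,1,\dots.
\end{aligned}
$$

Here $H_m=f^{2^m-1}(I)$; see [13,15]. The convergence is quadratic if $X_L^{-1}A$ has no eigenvalue on the unit circle [14], and otherwise at least linear with rate $\frac12$ [3].

These results leave open whether a better initial matrix, or a doubling method with well-chosen shifts, scalings or extrapolation, could do more. The use of several shifts in doubling methods is raised as a challenge in [15, Section 3.3]. For normal $A$ much more can be done. The maximal solution of (1) is then [19]
$$\Phi(A)=\tfrac12\big(I+(I-4A^*A)^{1/2}\big), \tag{3}$$
and it can be approximated within $\eta$ using $O(\log\log(1/\eta))$ inversions.

Our main results, Theorems 6 and 7, show that without normality nothing can be gained in the worst case. Consider the block elimination methods defined in Section 2, applied to the matrices of all orders with a given norm bound (at most $\frac12$ for (1)). Then Algorithm 2 with a scalar correction has the least possible error after every number of steps, with no constant factor lost in either the error or the step count. We also obtain the exact value when larger block matrices may be inverted. Section 4 treats initial matrices and nearly normal matrices. Section 5 gives explicit and random examples, and shows that the bound $\frac12$ cannot be relaxed.

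Bounding the growth of the degree of a rational function is a classical way to prove lower bounds; see Kung [12]. Applied to scalar or normal $A$ it cannot give our results, because of (3). We attach degrees instead to the action of a matrix on a long shift contained in $A$, and then argue as in Kronecker's theorem on Hankel matrices of finite rank. The closest published work we know concerns singular value decay. Bini, Massei and Robol [2] use rational approximation to bound from above the off-diagonal singular values arising in cyclic reduction. Townsend and Wilber [18] use a scaled cyclic shift to test the sharpness of bounds for linear matrix equations.

## 2 Preliminaries

We first describe the admissible methods. Let $\mathcal V_0=\operatorname{span}\{I,A,A^*\}$. A *step of order $s$* chooses a nonsingular $sn\times sn$ matrix $P$, the *pivot*, whose $n\times n$ blocks belong to $\mathcal V_{i-1}$. It produces the space
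$$\mathcal V_i=\mathcal V_{i-1}+\operatorname{span}\{Y(P^{-1})_{jl}Z:\ Y,Z\in\mathcal V_{i-1},\ 1\le j,l\le s\}, \tag{4}$$
where $(P^{-1})_{jl}$ are the blocks of $P^{-1}$. A *computation of type* $\mathbf s=(s_1,\dots,s_m)$ consists of $m$ steps of these orders, and its output is any element of $\mathcal V_m$. Its *degree* is
$$d=(s_1+1)\cdots(s_m+1),$$
with $d=1$ if $m=0$. A *block elimination method* assigns such a computation to each $A$. The pivots and all coefficients may depend on $A$ in any way, and arithmetic is exact.

A product, an inversion, an iteration of Algorithm 1 and an iteration of Algorithm 2 each take one step of order one. Inverting a $2n\times2n$ block matrix, or two $n\times n$ matrices simultaneously, takes one step of order two. Scalar shifts, scalings and linear extrapolation are free.

If the pivots are Hermitian, as in Algorithm 2, then each $\mathcal V_i$ is closed under conjugate transposition. A non-Hermitian pivot used together with its conjugate transpose counts as $P\oplus P^*$. Methods based on Schur decompositions are not covered.

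We measure the error of an output $Z$ by
$$\operatorname{err}(Z)=\|W^{-1/2}(Z-X_L)W^{-1/2}\|,$$
where $W=I$ for (1) and $W=X_L$ for (2). Let $E_{\mathbf s}(A)$ be the infimum of this error over all computations of type $\mathbf s$ for the given $A$.

For $0\le b<a$, let $\mathcal S(a,b)$ consist of the square matrices of all orders whose singular values lie in $[b,a]$. For (1) we assume $a\le\frac12$. Put
$$\phi_w(x)=1\mp w^2/x,\qquad \phi=\phi_a,$$
and from now on let $\beta$ be the largest fixed point of $\phi$. Let $x_0$ be the largest fixed point of $\phi_b$ for (1), and the positive fixed point of $\phi_b\circ\phi$ for (2). In both cases $x_0=1$ when $b=0$. With $x_{k+1}=\phi(x_k)$, define
$$\varepsilon_k=\frac{x_k-\beta}{2},\qquad \widetilde X_k=f^k(x_0I)-\varepsilon_kI\qquad\text{for (1)}, \tag{5}$$
$$\varepsilon_k=\frac{|x_{k+1}-x_k|}{x_{k+1}+x_k},\qquad \widetilde X_k=\frac{2x_{k+1}}{x_{k+1}+x_k}\,f^k(x_0I)\qquad\text{for (2)}. \tag{6}$$

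The sequence $\{\varepsilon_k\}$ is nonincreasing. For (1) this holds because $x_k$ decreases to $\beta$. For (2) it follows from $1\le\phi(x)/\phi(y)\le y/x$ for $0<x\le y$. In both cases $\varepsilon_k^{1/k}\to|\phi'(\beta)|=a^2/\beta^2$. For (1) with $a=\frac12$ we have $(x_{k+1}-\frac12)^{-1}=(x_k-\frac12)^{-1}+2$, and so
$$\varepsilon_k=\frac1{4k+2(\frac14-b^2)^{-1/2}}. \tag{7}$$

The next two propositions supply the upper bounds that we shall match. They are matrix counterparts of truncation estimates for continued fractions (compare [9,16]). We use them as tools and include proofs for completeness.

**Proposition 1** *For equation (1) and $A\in\mathcal S(a,b)$ we have $\beta I\le X_L\le x_0I$. Both $\widetilde X_k$ and $f^k(\beta I)+\varepsilon_kI$ have error at most $\varepsilon_k$.*

**PROOF.** The map $f$ preserves the order of positive definite matrices. Moreover, $X\ge xI>0$ implies $f(X)\ge\phi(x)I$, and $0<X\le xI$ implies $f(X)\le\phi_b(x)I$. Hence $\beta I\le f^k(I)\le\phi_b^k(1)I$, and the first assertion follows in the limit.

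Put $X_k=f^k(x_0I)$ and $Y_k=f^k(\beta I)$. Then $\beta I\le Y_k\le X_L\le X_k$ and $X_k\ge x_kI$. The identities
$$X_{k+1}-Y_{k+1}=A^*Y_k^{-1}(X_k-Y_k)X_k^{-1}A,\qquad x_{k+1}-\beta=\frac{a^2(x_k-\beta)}{\beta x_k}$$
give $\|X_k-Y_k\|\le x_k-\beta$ by induction. So $X_k-X_L$ and $X_L-Y_k$ lie between $0$ and $2\varepsilon_kI$. □

**Proposition 2** *For equation (2) and $A\in\mathcal S(a,b)$ we have $x_0I\le X_L\le x_1I$ and $\operatorname{err}(\widetilde X_k)\le\varepsilon_k$.*

**PROOF.** Let $h(x)=\phi_b(\phi(x))=1+b^2x/(x+a^2)$. For $x>0$, the number $h(x)-x$ has the sign of $x_0-x$. The extreme eigenvalues $\lambda\le\Lambda$ of $X_L$ satisfy $\Lambda\le\phi(\lambda)$ and $\lambda\ge\phi_b(\Lambda)\ge h(\lambda)$. Hence $\lambda\ge x_0$ and $\Lambda\le x_1$. Since $f$ reverses the order, $X_L$ lies between $f^k(x_0I)$ and $f^k(x_1I)$.

We reduce the comparison of these two matrices to a scalar problem. For $X>0$ and a unit vector $v$,
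$$v^*f(X)v=1+\max_{\|u\|=1}\frac{|u^*Av|^2}{u^*Xu}.$$
Given $0<Y\le Z$, take a maximizer $u$ for $X=Y$ and put $w=|u^*Av|\le a$. Then
$$\phi_w(u^*Zu)\le v^*f(Z)v\le v^*f(Y)v=\phi_w(u^*Yu).$$
Applying this $k$ times shows that $v^*f^k(x_0I)v$ and $v^*f^k(x_1I)v$ lie in $g([x_0,x_1])$, where $g=\phi_{w_1}\circ\dots\circ\phi_{w_k}$ and $0\le w_j\le a$.

Put $t_j=w_j^2$, and define $K_{-1}=1$, $K_0=x_0$ and
$$K_j(t_1,\dots,t_j)=K_{j-1}(t_2,\dots,t_j)+t_1K_{j-2}(t_3,\dots,t_j).$$
Then $g(x_0)=K_k(t_1,\dots,t_k)/K_{k-1}(t_2,\dots,t_k)$, and $g(x_1)$ is obtained by appending $t_{k+1}=a^2$. The recurrence gives
$$\frac{g(x_1)}{g(x_0)}=1+\frac{(-1)^kx_0(x_1-x_0)\,t_1\cdots t_k}{K_k(t_1,\dots,t_k)\,K_k(t_2,\dots,t_k,a^2)}. \tag{8}$$

The polynomial $K_k$ has nonnegative coefficients. Its monomials are square-free, and none contains two consecutive variables. Let $\kappa=K_k(a^2,\dots,a^2)$, and let $p_j$ be the fraction of $\kappa$ contributed by the monomials containing the $j$th variable. With $p_0=0$ we have $p_{j-1}+p_j\le1$. By the weighted arithmetic–geometric mean inequality, the denominator in (8) is at least
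$$\kappa^2\prod_{j=1}^k(t_j/a^2)^{p_j+p_{j-1}}\ge\kappa^2\prod_{j=1}^k(t_j/a^2).$$
So (8) is farthest from $1$ when all $t_j=a^2$, and it then equals $x_{k+1}/x_k$.

It follows that $f^k(x_1I)$, and hence $X_L$, lies between $f^k(x_0I)$ and $(x_{k+1}/x_k)f^k(x_0I)$. This is equivalent to $(1-\varepsilon_k)X_L\le\widetilde X_k\le(1+\varepsilon_k)X_L$. □

We also need cyclic reduction with an arbitrary radix. For linear systems this idea goes back to Sweet [17].

**Proposition 3** *Assume $\|A\|\le\frac12$ in the case of (1). For every type $\mathbf s$ of degree $d$, there is a computation of type $\mathbf s$, with coefficients independent of $A$, whose output is $f^{d-1}(I)$. For $\mathbf s=(1,\dots,1)$ it is Algorithm 2. One more step of order one gives $f^d(\gamma I)$ for any $\gamma\ge\frac12$.*

**PROOF.** Let $T_d$ be block tridiagonal, with diagonal blocks $I$ numbered $0,\dots,d$, subdiagonal blocks $A$ and superdiagonal blocks $\pm A^*$. Its Hermitian part is positive definite, even if the last diagonal block is replaced by $\gamma I$. This is clear for (2). For (1), the quadratic form at $(u_0,\dots,u_d)$ is at least
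$$\tfrac12\|u_0\|^2+\tfrac12\sum_{j<d}(\|u_j\|-\|u_{j+1}\|)^2.$$
The property is inherited by principal submatrices and Schur complements, so blocks may be eliminated in any order.

Eliminating blocks $1,\dots,d-1$ leaves a matrix $\begin{pmatrix}H&C\\B&G\end{pmatrix}$. Comparison with elimination from the bottom upwards gives
$$H=f^{d-1}(I),\qquad H-C\big(G+(\gamma-1)I\big)^{-1}B=f^d(\gamma I).$$
For $d=1$ the four blocks belong to $\mathcal V_0$.

To pass from $d$ to $(s+1)d$, first eliminate from $T_{(s+1)d}$ the blocks whose numbers are not multiples of $d$. The result is block tridiagonal, with off-diagonal blocks $B,C$, end blocks $H,G$, and $s$ interior diagonal blocks $H+G-I$. Take its interior part as the pivot $P$. The new $H,G,B,C$ are
$$H-C(P^{-1})_{11}B,\quad G-B(P^{-1})_{ss}C,\quad -B(P^{-1})_{s1}B,\quad -C(P^{-1})_{1s}C,$$
and these are produced by one step of order $s$. □

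## 3 Lower bounds for the non-normal case

A *chain* of $A$, of weight $a>0$ and length $N$, is a list of vectors $v_{-1},v_0,\dots,v_{N+1}$ such that $v_0,\dots,v_N$ are linearly independent and
$$Av_j=av_{j-1},\qquad A^*v_j=av_{j+1},\qquad 0\le j\le N. \tag{9}$$
In the two lemmas below, the weight $a$ need not be a bound for $\|A\|$. The idea is that a computed matrix acts along a chain in a nearly translation-invariant way, whereas $X_L$ does not.

Fix a chain. For a Laurent polynomial $p=\sum p_jt^j$, put $p^\sharp=\sum\bar p_jt^{-j}$. If the exponents of $p$ lie in $[-1,N+1]$, put $[p]=\sum p_jv_j$. Let
$$\mathcal L_k=\operatorname{span}\{t^{-k},\dots,t^k\},\qquad \mathcal R_k=\operatorname{span}\{t^k,\dots,t^{N-k}\},$$
so that $\mathcal L_j\mathcal R_{k+j}\subset\mathcal R_k$.

For $2k\le N$, we say that a matrix $Z$ has *level $k$* if there are a nonzero *denominator* $q\in\mathcal L_k$ and a *numerator* $z\in\mathcal L_{k+1}$ such that
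$$Z[qr]=[zr],\qquad Z^*[q^\sharp r]=[z^\sharp r]\qquad\text{for all }r\in\mathcal R_k. \tag{10}$$
A matrix of level $k$ also has every larger level up to $N/2$.

**Lemma 4** *Let $A$ have a chain of length $N$.*

*(i) If $N\ge2d-2$, then every output of a computation of degree $d$ has level $d-1$.*

*(ii) If $N\ge2k+2$ and $X$ is nonsingular and has level $k$, then $f(X)$ has level $k+1$.*

**PROOF.** For (i), we prove by induction that all matrices in the current space have the stated level with one common denominator. By (9), the matrices $I,A,A^*$ have level $0$, with denominator $1$ and numerators $1,at^{-1},at$. For fixed $q$, property (10) is preserved by linear combinations.

Suppose that the current degree is $d$, and that the matrices in the current space $\mathcal V$ have level $k=d-1$ with denominator $q$. Consider a step of order $s$ with pivot $P$. Put $k'=k+sd=(s+1)d-1$, and assume $N\ge2k'$. Let $p$ be the $s\times s$ matrix of numerators of the blocks of $P$. Its entries lie in $\mathcal L_d$. Applying $[\,\cdot\,]$ entrywise, we have
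$$P[qc]=[pc]\qquad\text{for every column }c\in\mathcal R_k^{\,s}. \tag{11}$$

We claim that $\pi=\det p\in\mathcal L_{sd}$ is not zero. Otherwise Cramer's rule gives a nonzero column $c$ with $pc=0$, whose entries are zero or, up to sign, minors of $p$ of order less than $s$. (The minor of order zero is $1$.) Then $t^{k'}c\in\mathcal R_k^{\,s}$, and (11) gives $P[qt^{k'}c]=0$. But $[qt^{k'}c]\ne0$, since $v_0,\dots,v_N$ are independent. This contradicts the nonsingularity of $P$.

We show that $q\pi\in\mathcal L_{k'}$ is a denominator for the new space. Let $Y,Z\in\mathcal V$ have numerators $y,z$, and let $r\in\mathcal R_{k'}$. Since $\pi r\in\mathcal R_k$,
$$Z[q\pi r]=[z\pi r].$$
So the old matrix $Z$ has the new numerator $z\pi\in\mathcal L_{k'+1}$.

Next let $c$ be the $l$th column of the adjugate of $p$. Its entries lie in $\mathcal L_{(s-1)d}$, so $czr\in\mathcal R_k^{\,s}$. By (11), the vector $P[qczr]$ has $l$th block $[\pi zr]$ and all other blocks zero. Therefore
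$$Y(P^{-1})_{jl}Z\,[q\pi r]=Y[qc_jzr]=[yc_jz\,r],$$
and $yc_jz\in\mathcal L_{k'+1}$.

The same calculation applies to $Z^*((P^*)^{-1})_{lj}Y^*$, with $q^\sharp$ in place of $q$ and the transpose of $p^\sharp$ in place of $p$. It gives the second identity in (10), which proves (i).

For (ii), let $X$ have denominator $q$ and numerator $z$. As above, $z\ne0$. For $r\in\mathcal R_{k+1}$ we have $zr\in\mathcal R_0$ and $t^{-1}r\in\mathcal R_k$. Hence
$$A^*X^{-1}A[zr]=aA^*X^{-1}[zt^{-1}r]=aA^*[qt^{-1}r]=[a^2qr].$$
The same holds with $X^*,q^\sharp,z^\sharp$. So $f(X)$ has denominator $z$ and numerator $z\mp a^2q$. □

We call a sequence of matrices $\{A_\nu\}$ a *test sequence for $y_0$* if two conditions hold. First, the solutions $X_L$ exist, and $\|A_\nu\|$ and $\|X_L^{-1}\|$ are bounded. Second, there are chains of a fixed weight $a$, with lengths tending to infinity, such that for all fixed $i\ge0$ and $j\ge-1$,
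$$v_i^*v_j\to\delta_{ij},\qquad \|X_Lv_0-y_0v_0\|\to0\qquad(\nu\to\infty). \tag{12}$$
We suppress the dependence of $v_j$ and $X_L$ on $\nu$.

**Lemma 5** *Let $\{A_\nu\}$ be a test sequence for $y_0$, and let each $Z_\nu$ have level $k$ for the chain of $A_\nu$. Put $y_{j+1}=\phi(y_j)$, and let $\omega_j=1$ for (1) and $\omega_j=y_j$ for (2). Then for every integer $\tau\ge1$,*
$$\liminf_{\nu\to\infty}\operatorname{err}(Z_\nu)\ge\min_{0\le j\le k}\frac{|y_j-y_{j+\tau}|}{\omega_j+\omega_{j+\tau}}.$$

**PROOF.** Suppose that $\|X_Lv_j-y_jv_j\|\to0$. Since $\|X_L^{-1}\|$ is bounded, we have $y_j>0$ and $\|X_L^{-1}v_j-v_j/y_j\|\to0$. The identity
$$X_Lv_{j+1}=v_{j+1}\mp aA_\nu^*X_L^{-1}v_j$$
then gives $\|X_Lv_{j+1}-y_{j+1}v_{j+1}\|\to0$. So this convergence holds for every fixed $j\ge0$.

Pass to a subsequence on which the errors tend to their lower limit $\eta$, which we may assume finite. Then $\|Z_\nu\|$ is bounded. Scale the denominators $q_\nu$ so that their coefficient vectors have norm one. By (10) with $r=t^{k+1}$ and by (12), the numerators $z_\nu$ have bounded coefficients. On a further subsequence, $q_\nu\to q\ne0$, $z_\nu\to z$, and $v_i^*Z_\nu v_j$ has a limit $M_{ij}$ for all $i,j\ge0$.

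The matrix $M=(M_{ij})$ defines a bounded operator on $\ell^2$. We identify polynomials with their coefficient vectors, and put $D=\operatorname{diag}(y_0,y_1,\dots)$. The definition of the error gives, for all polynomials $\xi,\zeta$,
$$|\zeta^*(D-M)\xi|\le\eta\Big(\sum_j\omega_j|\zeta_j|^2\Big)^{1/2}\Big(\sum_j\omega_j|\xi_j|^2\Big)^{1/2}. \tag{13}$$

The polynomials $t^kq$ and $t^kq^\sharp$ have together at most $2k$ zeros in the open unit disk. Indeed, the zeros of the second in this disk are the reflections of the zeros of the first outside the closed disk, together with a zero of multiplicity $2k-\deg(t^kq)$ at the origin. Replacing every $Z_\nu$ by $Z_\nu^*$ leaves the errors unchanged and replaces $q$ by $q^\sharp$. So we may assume that
$$t^kq=\xi h,$$
where $\xi\ne0$ is a polynomial of degree at most $k$, and the polynomial $h$ has no zeros in the open unit disk.

Taking limits in (10) shows that, for $r\in t^k\mathbb C[t]$ and $i\ge0$, the $i$th entry of $M(qr)$ is the coefficient of $t^i$ in $zr$. This number does not change when $(r,i)$ is replaced by $(t^\tau r,i+\tau)$. Let $S$ denote multiplication by $t^\tau$ on $\ell^2$. Then $M-S^*MS$ annihilates every polynomial multiple of $\xi h$.

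These multiples approximate $\xi$ in $\ell^2$. Indeed, as $\lambda\uparrow1$, the quotient $h(t)/h(\lambda t)$ tends to $1$ almost everywhere on the unit circle, and is bounded there by $2^{\deg h}$. Also, for $0<\lambda<1$, the function $1/h(\lambda t)$ is a uniform limit of polynomials on the circle. Parseval's identity now gives the approximation, and hence
$$M\xi=S^*MS\xi.$$

Choose $\zeta_j=\xi_j$ if $y_j\ge y_{j+\tau}$, and $\zeta_j=-\xi_j$ otherwise. Using (13) twice, we obtain
$$\sum_{j=0}^k|y_j-y_{j+\tau}||\xi_j|^2=\zeta^*(D-M)\xi-(S\zeta)^*(D-M)S\xi\le\eta\sum_{j=0}^k(\omega_j+\omega_{j+\tau})|\xi_j|^2 .$$
Since $\xi\neq0$, the lemma follows. □

### 3.1 The plus equation

**Theorem 6** *Consider equation (1) with $0\le b<a\le\frac12$, and let $\varepsilon_k$ be given by (5). For every type $\mathbf s$ of degree $d$,*
$$\sup_{A\in\mathcal S(a,b)}E_{\mathbf s}(A)\ge\varepsilon_{d-1}. \tag{14}$$

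*(i) If $b=0$, equality holds, and cyclic reduction of type $\mathbf s$ with output $\widetilde X_{d-1}$ attains it. In particular, over the matrices of all orders with $\|A\|\le\frac12$, the least worst-case error after $m$ steps of order one is $2^{-m-2}$. It is attained by $H_m-2^{-m-2}I$, with $H_m$ from Algorithm 2.*

*(ii) For every $b$, cyclic reduction of type $\mathbf s$ followed by one step of order one gives error at most $\varepsilon_d$ on $\mathcal S(a,b)$.*

**PROOF.** Index the standard basis of $\mathbb C^{3\nu}$ modulo $3\nu$, and define
$$A_\nu e_j=w_je_{j-1},\qquad w_1=\dots=w_\nu=a, \tag{15}$$
with $w_0=w_{-1}=\dots=w_{1-2\nu}=b$. Then $A_\nu\in\mathcal S(a,b)$. The vectors $v_{-1}=(b/a)e_{-1}$ and $v_j=e_j$, $0\le j\le\nu$, form a chain of length $\nu-1$.

All iterates $f^k(I)$ are diagonal. So $X_L=\operatorname{diag}(\chi_j)$, where $\chi_j=\phi_{w_j}(\chi_{j-1})$. Proposition 1 gives $\beta\le\chi_j\le x_0$, and hence
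$$\phi_b^{2\nu}(\beta)\le\chi_0\le x_0.$$
The fixed points of $\phi_b$ are roots of $x(1-x)=b^2$, and $1-x_0<\beta<x_0$. So the left side tends to $x_0$, and $\{A_\nu\}$ is a test sequence for $x_0$.

Choose outputs $Z_\nu$ with errors within $1/\nu$ of $E_{\mathbf s}(A_\nu)$. For large $\nu$ they have level $d-1$ by Lemma 4. Lemma 5 gives
$$\liminf_{\nu\to\infty}E_{\mathbf s}(A_\nu)\ge\min_{0\le j\le d-1}\tfrac12(x_j-x_{j+\tau}).$$
Letting $\tau\to\infty$ proves (14). The upper bounds follow from Propositions 1 and 3, and the value $2^{-m-2}$ follows from (7). □

### 3.2 The minus equation

**Theorem 7** *Consider equation (2) with $0\le b<a$, and let $\varepsilon_k$ be given by (6). Then (14) holds for every type $\mathbf s$ of degree $d$.*

*(i) If $b=0$, equality holds, and cyclic reduction of type $\mathbf s$ with output $\widetilde X_{d-1}$ attains it. In particular, over the matrices of all orders with $\|A\|\le a$, a scalar multiple of $H_m$ has the least worst-case relative error obtainable with $m$ steps of order one.*

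*(ii) For every $b$, cyclic reduction of type $\mathbf s$ followed by one step of order one gives error at most $\varepsilon_d$ on $\mathcal S(a,b)$.*

**PROOF.** Use (15) with $(w_0,w_{-1},\dots,w_{1-2\nu})=(b,a,\dots,b,a)$ and the same chain. Again $X_L=\operatorname{diag}(\chi_j)$ with $\chi_j=\phi_{w_j}(\chi_{j-1})$. The map $\phi_b\circ\phi$ is nondecreasing, so Proposition 2 gives
$$x_0\le\chi_0\le(\phi_b\circ\phi)^\nu(x_1).$$
The right side tends to $x_0$, so we have a test sequence for $x_0$. Lemmas 4 and 5, now with $\tau=1$, give the lower bound $\min_{j\le d-1}\varepsilon_j=\varepsilon_{d-1}$. The upper bounds follow from Propositions 2 and 3. □

For $b=0$, the least error thus depends on the type only through its degree. Since $s+1\le2^s$, steps of order one are best for a given total order $s_1+\dots+s_m$.

For $b>0$, the least error after $m$ steps of order one lies between the values of $\varepsilon_{2^m-1}$ for $(a,b)$ and for $(a,0)$. Its $2^m$th root therefore tends to $a^2/\beta^2$, however close $b$ is to $a$.

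## 4 Initial matrices and nearly normal matrices

The strategies in [7,11] use the extreme singular values of $A$. One could also use the whole singular value decomposition, for example by taking $X_0=\Phi(A)$. In the spirit of [7, Section 4], one could also correct $X_0$ so that it agrees with $X_L$ on a few vectors.

To cover these possibilities, fix an integer $\ell\ge0$. In an *extended computation*, the space $\mathcal V_0$ is spanned by $\ell$ arbitrary matrices of rank one, which may depend on $A$, and by
$$g(A^*A),\quad g(AA^*),\quad Ag(A^*A),\quad A^*g(AA^*) \tag{16}$$
for all functions $g$.

**Theorem 8** *Consider either equation, with $a\le\frac12$ for (1), and fix $\ell,k\ge0$ and $d\ge1$. For each $A\in\mathcal S(a,b)$, let $X_0$ be an output of an extended computation of degree at most $d$ such that $X_k=f^k(X_0)$ is defined. Then*
$$\sup_{A\in\mathcal S(a,b)}\operatorname{err}(X_k)\ge\varepsilon_{k+d}.$$

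**PROOF.** Take $A_\nu$ from the proof of Theorem 6 or 7, and put $A=A_\nu\otimes I_\mu$ with $\mu>6\ell\nu$. Consider the $\ell$ rank-one matrices chosen for this $A$. Requiring them and their conjugate transposes to vanish on $\mathbb C^{3\nu}\otimes u$ imposes at most $6\ell\nu$ linear conditions on $u\in\mathbb C^\mu$. So some unit vector $u$ meets this requirement.

The vectors $v_j=e_{j+1}\otimes u$, $-1\le j\le\nu-1$, form a chain of length $N=\nu-2$. With these chains we have a test sequence for $x_1$. Moreover,
$$A^*Av_j=AA^*v_j=a^2v_j,\qquad 0\le j\le N.$$
Hence the matrices (16) have level $0$ with denominator $1$. Their numerators are $g(a^2)$ times $1,1,at^{-1},at$, respectively. The rank-one matrices have numerator $0$.

The induction in Lemma 4 (i) now shows that $X_0$ has level $d-1$ for large $\nu$. By Lemma 4 (ii), $X_k$ has level $k+d-1$. Apply Lemma 5 as before, with $y_j=x_{j+1}$. □

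For the plus equation, $k+d$ iterations from $\beta I$ and a scalar correction already give error at most $\varepsilon_{k+d}$, by Proposition 1. So no initial matrix of degree $d$ saves more than $d$ iterations in the worst case. In particular $\Phi(A)$, which has degree one and is exact for normal matrices, saves at most one.

We next make precise when near normality helps. Let $\mathcal N_\delta$ consist of the matrices $A$ of all orders such that $\|A\|\le\frac12$ and $\|A-B\|\le\delta$ for some normal $B$ with $\|B\|\le\frac12$. Let $m(\eta,\delta)$ be the least number of steps of order one with which an ordinary computation can solve (1) with error at most $\eta$, for every $A\in\mathcal N_\delta$.

**Theorem 9** *Let $0<\delta\le\frac14$ and $0<\eta\le\frac18$.*

*(i) If $\eta\ge4\sqrt\delta$, then $m(\eta,\delta)\le2\log_2\log_2(1/\eta)+C$, with an absolute constant $C$.*

*(ii) If $\eta\le\sqrt\delta/4$, then*
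$$\lceil\log_2(1/\eta)\rceil-3\le m(\eta,\delta)\le\lceil\log_2(1/\eta)\rceil-2 .$$
*The lower bound also holds for extended computations.*

**PROOF.** For (i), let $X_k$ and $Y_k$ be the iterates of Algorithm 1 for $A$ and $B$, both started at $I$. They are at least $\frac12I$, and so
$$\|X_{k+1}-Y_{k+1}\|\le\|X_k-Y_k\|+2\delta.$$
By Proposition 1 and (7), both $X_k-X_L$ and $Y_k-\Phi(B)$ lie between $0$ and $I/(2k+2)$. With $k=\lfloor1/(2\sqrt\delta)\rfloor$ we get
$$\|X_L-\Phi(B)\|\le2k\delta+\frac1{2k+2}\le2\sqrt\delta.$$
For positive semidefinite $Y,Z$ we have $\|Y^{1/2}-Z^{1/2}\|\le\|Y-Z\|^{1/2}$ [1, Theorem X.1.1]. Since $\|A^*A-B^*B\|\le\delta$, this gives $\|\Phi(A)-\Phi(B)\|\le\sqrt\delta$. Thus $\|X_L-\Phi(A)\|\le3\eta/4$.

One step produces $K=I-4A^*A+(\eta/4)^2I$, whose square root is within $\eta/4$ of $(I-4A^*A)^{1/2}$. So it suffices to approximate $K^{1/2}$ within $\eta/4$. We use the classical scaled Newton iteration (see [10]). Start with $R_0=I$ and $\rho_0=\ln(4/\eta)$, and put
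$$R_{j+1}=\frac{R_j+R_j^{-1}K}{2\sqrt{\cosh\rho_j}},\qquad \rho_{j+1}=\tfrac12\ln\cosh\rho_j .$$
Each $R_j$ is a function of $K$. By induction, the eigenvalues of $R_jK^{-1/2}$ lie in $[e^{-\rho_j},e^{\rho_j}]$. Also $\rho_{j+1}\le\min(\rho_j/2,\rho_j^2/4)$. So $\rho_j\le1$ after $\lceil\log_2\rho_0\rceil$ steps, and $\log_2\log_2(1/\eta)+O(1)$ further steps give the required accuracy.

For (ii), the upper bound is Theorem 6 (i). For the lower bound, put $b=\frac12-2\delta$. By the polar decomposition, each $A\in\mathcal S(\frac12,b)$ is within $\delta$ of $(\frac12-\delta)U$ for a unitary $U$. Hence $\mathcal S(\frac12,b)\subset\mathcal N_\delta$. Moreover $\frac14-b^2\ge\delta$. If $m$ steps suffice, Theorem 8 with $k=0$ and (7) give
$$\frac1\eta\le2^{m+2}+\frac2{\sqrt\delta}\le2^{m+2}+\frac1{2\eta}.$$
Therefore $m\ge\log_2(1/\eta)-3$. □

## 5 Examples

The proofs above let the order of $A$ tend to infinity. Our first example shows that an order proportional to the degree already gives more than half of the bound.

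**Example 1.** Consider (1) for the Jordan block of order $5d$ given by $Ae_0=0$ and $Ae_j=\frac12e_{j-1}$. We claim that every computation of degree $d$ has error greater than $1/(8d)$. Thus, for $d=2^m$, the corrected Algorithm 2 with $m+1$ steps is more accurate on this matrix than every computation with $m$ steps of order one.

The standard basis, with a zero vector added at each end, is a chain. We have $X_L=\operatorname{diag}(x_j)$ with $x_j=\frac12+\frac1{2j+2}$. An output $Z$ has level $k=d-1$. Let $q$ be its denominator, and put $\xi=t^kq$ and $\zeta=\sum_{j\le k}\xi_jt^j$.

Passing to $Z^*$ reverses the order of the numbers $|\xi_0|,\dots,|\xi_{2k}|$, so we may assume $\|\xi\|\le\sqrt2\|\zeta\|$. By (10),
$$[\zeta]^*Z[\xi]=[t^{3d}\zeta]^*Z[t^{3d}\xi].$$
Hence
$$\frac3{8d}\|\zeta\|^2\le\sum_{j\le k}(x_j-x_{j+3d})|\xi_j|^2\le2\operatorname{err}(Z)\|\zeta\|\|\xi\|.$$
This gives $\operatorname{err}(Z)\ge3/(16\sqrt2\,d)>1/(8d)$.

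The worst case is also approached by dense random matrices.

**Example 2.** Let $A=aU(I-ee^*)$, where $e$ is a fixed unit vector and $U$ is a Haar-distributed unitary matrix of order $n$. Assume $a\le\frac12$ for (1). For either equation and every fixed type $\mathbf s$, we claim that $E_{\mathbf s}(A)$ tends in probability to the worst-case value $\varepsilon_{d-1}$ for $b=0$, as $n\to\infty$.

Consider first any sequence of unitary matrices with $e^*U^je\to0$ for every $j\ge1$. Fix $N$, and let $v_0$ be the component of $e$ orthogonal to $Ue,\dots,U^{N+1}e$. Put $v_j=U^{-j}v_0$ for $1\le j\le N+1$, and $v_{-1}=Av_0/a$. Then $e^*v_j=0$ for $1\le j\le N+1$, so (9) holds exactly.

Since $\|v_0-e\|\to0$, $Ae=0$ and $X_Le=e$, condition (12) holds with $y_0=1$. In particular $v_0,\dots,v_N$ are eventually independent. Letting $N$ grow sufficiently slowly gives a test sequence for $1$. As in Theorems 6 and 7, $E_{\mathbf s}(A)\to\varepsilon_{d-1}$ along this sequence.

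It follows, by contradiction, that for each $\eta>0$ there is a $J$ with this property: if $|e^*U^je|\le1/J$ for $1\le j\le J$, then $E_{\mathbf s}(A)\ge\varepsilon_{d-1}-\eta$. For Haar measure, $\mathbb E|\operatorname{tr}U^j|^2=\min(j,n)$ [4]. Invariance under unitary similarity then gives
$$\mathbb E|e^*U^je|^2=\frac{n+\mathbb E|\operatorname{tr}U^j|^2}{n(n+1)}\le\frac2{n+1}.$$
The claim follows from Markov's inequality.

Finally, the assumption $\|A\|\le\frac12$, made here and in [7,11], is the exact limit for convergence that is uniform in $A$.

**Example 3.** Let $c>\frac12$, and consider the matrices of all orders with $\|A\|\le c$ for which (1) has a positive definite solution. We claim that $\sup_AE_{\mathbf s}(A)=\frac12$ for every type $\mathbf s$. Since $0<X_L\le I$, the output $\frac12I$ gives the upper bound.

For the lower bound, take $0<\lambda<\frac14$ and $a^2=\lambda(1-\lambda)$. The fixed points of $\phi$ are $\lambda$ and $1-\lambda$. Choose $y_0>\lambda$ so close to $\lambda$ that $y_j=\phi^j(y_0)\le2\lambda$ for $0\le j<d$. The sequence $\{y_j\}$ increases to $1-\lambda$. Choose also numbers $1=y_{-R}>\dots>y_{-1}>y_0$ with successive differences at most $c^2-\frac14$.

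Define $A_\nu$ on the basis $e_{-R},\dots,e_\nu$ by
$$A_\nu e_{-R}=0,\qquad A_\nu e_j=w_je_{j-1},\qquad w_j=\sqrt{y_{j-1}(1-y_j)}\qquad(j>-R).$$
Then $w_j=a$ for $j\ge1$. For $j\le0$ we have $w_j^2\le\frac14+(y_{j-1}-y_j)\le c^2$. So $\|A_\nu\|\le c$.

The matrix $\operatorname{diag}(y_j)$ is a positive definite solution of (1). It is the only diagonal solution, and therefore equals $X_L$. Thus $\{A_\nu\}$ is a test sequence for $y_0$. Lemmas 4 and 5 with $\tau\to\infty$ give $\liminf E_{\mathbf s}(A_\nu)\ge(1-3\lambda)/2$. Letting $\lambda\to0$ proves the claim.

## 6 Conclusions

For matrices of all orders with a given norm bound, at most $\frac12$ for the plus equation, Meini's algorithm with a scalar correction has the least worst-case error among block elimination methods with the same number of steps of order one. Coefficients adapted to $A$ do not reduce this error. Free access to the matrices (16) and to corrections of bounded rank gains at most the equivalent of one fixed-point iteration.

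For the plus equation, the advantage of normal matrices extends to matrices within distance $\delta$ of them only down to tolerances of order $\sqrt\delta$. Below that, the worst case costs within one step of the general problem.

These results count steps rather than flops, and the orders of our examples grow with the degree. They are therefore consistent with the gains observed in [7] for small nearly normal matrices. Two questions remain open: the exact least error for $b>0$, where Theorems 6 and 7 leave a gap of at most one step, and the least error for matrices of a fixed order.
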